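# Recurrence Without Return: Certifying Infinite-Horizon Safety by Steering Through Random Waypoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric methods establish safety for all time by covering a recurrent set with cells. This takes a Lipschitz constant and, typically, a number of simulations exponential in the dimension $n$. We show that one finite trajectory can certify that its initial state is safe forever, provided the simulated system can be steered exactly through randomly perturbed waypoints. The test records a cost along the trajectory: the volume contracted by the nominal motion plus the information spent in selecting it. It accepts an unsafe state with probability at most $\delta$, and it uses no Lipschitz constant or other global bound on the dynamics. For perturbations of relative size $\sqrt\eta$ in a box or torus, a trajectory that keeps reaching its waypoints safely, at cost at most $\kappa$ per step, is accepted within $O(\eta^{-1}(e^{\kappa/\eta}+\log\frac{n}{\eta\delta}))$ steps. We prove two black-box lower bounds for smooth time-periodic systems. The exponent $\kappa/\eta$ is optimal up to a constant factor in the range $\kappa/\eta=O(n)$. Moreover, verifiers that never err need $2^{\Omega(n)}$ simulations on certain volume-preserving systems that our test accepts in $O(\log n)$ steps.

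## I. Introduction

A state of a control system is safe if some input keeps it out of an unsafe region forever. Hamilton–Jacobi reachability [1] and control barrier functions [2] prove this by constructing an invariant set. Liu and Mallada [3], building on [4], replace invariance with recurrence. Their Recurrent Control Barrier Functions (RCBFs) can be checked on simulated trajectories, and they leave open how the guarantee depends on the sampling effort.

The main obstacle is dimension. In [3] each trajectory certifies one cell, whose radius is set by a Lipschitz constant, and the cells must cover the recurrent set. The corresponding bound for stability verification is exponential in $n$ [5]. Statistical tests [6]–[8] need no cover, but they only show that few states fail over a finite horizon. This does not give safety for all time, because a small failing set may attract every trajectory.

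In this paper we show that the existence of a safe recurrent set can be inferred from a single trajectory, which need not return near any state it has visited. At each step we take a nominal successor of the current state, perturb it at random, and require the simulated system to reach the perturbed point exactly and safely. If the initial state is unsafe, such a run carries a countdown: a function of the state that decreases at every step. Random perturbations erase information, so sustaining a countdown requires compressing the state space. We prove that a countdown of length $k$ requires a total compression of at least about $\eta k\log k$, where $\eta$ measures the strength of the perturbation. The compression can be measured on the run itself. A run that lasts long and compresses less than this is therefore evidence of safety for all time.

The resulting test (Theorem 1) errs with probability at most $\delta$ on every system. It needs an exact steering routine and injective nominal maps with computable Jacobians, such as flows. In a box or torus of side $D$, perturbations of size $\rho$ per coordinate give $\eta=(\rho/D)^2$. A run that keeps succeeding at cost at most $\kappa$ per step is then accepted after

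$$
O\Big(\frac1\eta\Big(e^{\kappa/\eta}+\log\frac{n}{\eta\delta}\Big)\Big)\tag{1}
$$

steps. For volume-preserving motion $\kappa=0$, however chaotic the motion is. In general $\kappa$ may grow with $n$, and we show that no black-box verifier avoids the exponential dependence on $\kappa/\eta$ in the range $\kappa/\eta=O(n)$.

Section II gives the setting and reviews earlier work. Section III proves the countdown inequality, and Section IV turns it into the test. Section V derives controllers and a barrier function. Section VI proves the lower bounds, and Section VII discusses limitations.

*Notation.* Logarithms are natural. For a probability measure $\mu$, $\|f\|_p$ is the $L^p(\mu)$ norm. For a kernel $J$ we write $Jf(y)=\int f(z)J(y,dz)$. The indicator of $A$ is $\mathbf 1_A$, and a maximum over the empty set is $0$.

## II. Preliminaries and Related Work

### A. Problem Statement

We study

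$$
\dot x=F(x,u),\qquad u\in U,\tag{2}
$$

on $\mathbb R^n$ or on a flat $n$-torus, with an unsafe region $\mathcal X_u$. Solutions $\phi(t,x,u)$ under measurable controls are assumed to exist and to be unique.

**Definition 1 (Safe State).** A state $x$ is *safe* if some control gives $\phi(t,x,u)\notin\mathcal X_u$ for all $t\ge0$, and *unsafe* otherwise.

Fix a step length $\tau>0$ and a Borel set $\Omega$ of states. We access the system through the following object.

**Definition 2 (Steering Routine).** Given $x,y\in\Omega$, a *steering routine* either fails or returns a control $u$ such that $\phi(\tau,x,u)=y$ and $\phi(t,x,u)\notin\mathcal X_u$ on $[0,\tau]$. The set $\mathcal E$ of pairs on which it succeeds is required to be Borel. We put $\mathcal E_x=\{y:(x,y)\in\mathcal E\}$.

For a fully actuated mechanical system, such a routine interpolates a path, computes the input by inverse dynamics, and checks the constraints. A routine that often fails makes our test inconclusive but does not affect its error bound. Our arguments use (2) only through $\mathcal E$. They therefore also apply when $F$ and $\mathcal X_u$ are $\tau$-periodic in time, with states taken at time $0$.

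### B. Safety Assessment via Recurrence

**Definition 3 (Safely Recurrent Set).** A set $G$ is *safely $T$-recurrent* if every $x\in G$ has a control whose trajectory avoids $\mathcal X_u$ on $[0,T]$ and lies in $G$ at time $T$.

By concatenation, every state of such a set is safe. We ask the same control both to return and to avoid $\mathcal X_u$. Disjointness from the backward reachable tube, the hypothesis of [3, Theorem 2], provides an avoiding control that need not be the returning one.

The RCBF condition of [3], with constant rate $\alpha>0$, asks that every $x$ with $h(x)\ge-c$ have a control $u$ and a time $t\in(0,T]$ with

$$
e^{\alpha t}h(\phi(t,x,u))\ge h(x).\tag{3}
$$

Our sets and functions will be Borel, whereas those of [3] are compact and continuous.

### C. Verification from Samples

The survey [9] sorts data-driven guarantees into three kinds: Lipschitz covers, statistical bounds on a violation probability, and structural assumptions such as monotonicity [10]. The closest statistical result is that of Song, Jang and Oh [8]. With a sample size independent of $n$, they bound the measure of the states that violate a return condition. Invariance follows there when no state violates it. For finite-state models, unbounded properties can be tested by running until a cycle closes [11], or by using a lower bound on the transition probabilities [12]. Both approaches wait for states to repeat.

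### D. Noise and Memory

Several ideas behind our proof come from other fields. Noisy reversible circuits forget their input after logarithmic depth [13]. Noise limits the memory of a dynamical system [14], and the cost of running a clock is studied in stochastic thermodynamics [15]. Removing the influence of an initial point by hypercontractivity is standard for Markov chains [16]. Factorial gains for ordered integrals of operators that improve integrability appear in the work of Christ and Kiselev [17]. Data rates for recurrence are studied in [18]. What we add is an inequality that holds for every unsafe state and involves only quantities observed on one run.

## III. Randomly Steered Runs

### A. Dithers and Nominal Maps

Let $\mu$ be a probability measure on $\Omega$ with a positive Lebesgue density $\nu$.

**Definition 4 (Dither).** A Markov kernel $J$ on $\Omega$ is a *dither of gain* $\eta\in(0,1]$ if

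$$
\|Jf\|_{2(1+\eta)}\le\|f\|_2\quad\text{for all Borel } f\ge0.\tag{4}
$$

We write $\lambda=1+\eta$ and $\gamma=\eta/\lambda=1-1/\lambda$.

**Definition 5 (Nominal Library).** A *nominal library* is a finite family of maps $\Phi_a:\Omega_a\to\Omega$ with weights $\pi_a>0$, $\sum_a\pi_a\le1$. Each $\Phi_a$ is the restriction of a $C^1$ diffeomorphism between open sets to a Borel set $\Omega_a\subseteq\Omega$. The *cost* of using $a$ at $x\in\Omega_a$ is

$$
\sigma(x,a)=\log\frac1{\pi_a}+\log\frac{\nu(x)}{\nu(\Phi_a(x))\,|\det\Phi_a'(x)|}.\tag{5}
$$

The natural choice of $\Phi_a$ is the time-$\tau$ flow under a fixed input signal or a smooth feedback. If $\mu$ is uniform, Liouville's formula shows that the second term of (5) is minus the integral of the divergence along the nominal segment. The first term is the code length of the choice $a$.

We call the points $\Phi_a(x)$ *nominal points*, and we require a number $H\ge1$ such that

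$$
Jf(y)\le e^{H/2}\|f\|_2\quad\text{for all nominal points } y \text{ and all } f\ge0.\tag{6}
$$

Conditions (4) and (6) concern the verifier's own random perturbations. They are met by the simplest choice.

**Lemma 1 (Uniform Dither).** *Let $\Omega$ be a box or torus of side $D$, let $\mu$ be uniform, and let $0<\rho\le D/3$. Let $J(y,\cdot)$ be the law of $y+\xi$, where $\xi$ is uniform on $[-\rho,\rho]^n$, reflected at the faces in the case of a box. Then (4) and (6) hold with $\eta=(\rho/D)^2$ and $H=n\log(D/\rho)$.*

*Proof.* See Appendix A. ∎

### B. Runs

A *run* starts at $X_0=x_0$. In step $j=0,1,\dots$ it selects $a_j$ with $X_j\in\Omega_{a_j}$, records $\sigma_j=\sigma(X_j,a_j)$, and then draws a fresh waypoint

$$
X_{j+1}\sim J(\Phi_{a_j}(X_j),\cdot).
$$

The selection may depend measurably on the whole past and on independent randomness. The run *survives* step $j$ if a selection was possible and $(X_j,X_{j+1})\in\mathcal E$. Otherwise it stops.

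Define a burn-in length, weights, and an accumulated cost by

$$
b=\Big\lceil\frac{\log H}{\gamma}\Big\rceil,\qquad w_j=\min\{1,\lambda^{j-b}\},\qquad W_k=\sum_{j=1}^{b+k}w_j\sigma_j .
$$

Since $\log\lambda\ge\gamma$, and by summing a geometric series,

$$
\lambda^b\ge H,\qquad \sum_{j=1}^bw_j\le\frac1\gamma.\tag{7}
$$

For $p\ge2$ and Borel $f\ge0$, put

$$
T_pf(x)=\max_{a:\,x\in\Omega_a}e^{-\sigma(x,a)/(\lambda p)}\,Jf(\Phi_a(x)).
$$

For every selection rule, conditioning on the past up to $X_j$ gives

$$
\mathbb E\big[\mathbf 1_{\{\text{step } j\text{ survives}\}}\,e^{-\sigma_j/(\lambda p)}f(X_{j+1})\,\big|\,\text{past}\big]\le T_pf(X_j).\tag{8}
$$

**Lemma 2.** *Let $f\ge0$ be Borel and let $p_j=2\lambda^{b-j}$.*

*(i) For $p\ge2$, $\|T_pf\|_{\lambda p}\le\|f\|_p$.*

*(ii) For every nominal point $y$, $J(T_{p_1}\cdots T_{p_b}f)(y)\le\sqrt e\,\|f\|_2$.*

*Proof.* (i) Jensen's inequality gives $(Jf)^{p/2}\le J(f^{p/2})$. Hence (4) implies $\|Jf\|_{\lambda p}\le\|f\|_p$. For $g\ge0$, a change of variables and (5) give

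$$
\int_{\Omega_a}e^{-\sigma(x,a)}g(\Phi_a(x))\,d\mu(x)=\pi_a\int_{\Phi_a(\Omega_a)}g\,d\mu .
$$

Take $g=(Jf)^{\lambda p}$ and bound the maximum over $a$ by the sum. This gives $\|T_pf\|_{\lambda p}\le\|Jf\|_{\lambda p}$.

(ii) By (i), the function $g=T_{p_1}\cdots T_{p_b}f$ satisfies $\|g\|_p\le\|f\|_2$ for $p=2\lambda^b\ge2H$. By Jensen's inequality and (6),

$$
Jg(y)\le\big(J(g^{p/2})(y)\big)^{2/p}\le e^{H/p}\|g\|_p\le\sqrt e\,\|f\|_2 .\qquad∎
$$

### C. The Countdown Inequality

The next lemma says that a cheap run cannot descend any ordering of the state space for long. No regularity of the ordering is needed.

**Lemma 3 (Countdown Inequality).** *Let $r:\Omega\to[0,1]$ be Borel and uniformly distributed under $\mu$. For $k\ge1$, let $E_k$ be the event that the run survives $b+k+1$ steps and*

$$
r(X_{b+1})\ge r(X_{b+2})\ge\dots\ge r(X_{b+k+1}).
$$

*Then, for every initial state and every selection rule,*

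$$
\mathbb E\big[\mathbf 1_{E_k}e^{-W_k/(2\lambda)}\big]\le\sqrt e\,\Big(\frac{e^2}{\gamma k}\Big)^{\gamma k/2}.\tag{9}
$$

*Proof.* Set $v_0=1$ and

$$
v_{i+1}(x)=T_2\big(v_i\mathbf 1_{\{r\le r(x)\}}\big)(x).
$$

Apply (8) backwards in time. Use $p=2$ for the steps $b+k,\dots,b+1$. Use $p=p_j$ for the steps $j=b,\dots,1$, noting that $1/(\lambda p_j)=w_j/(2\lambda)$. The left side of (9) is then at most

$$
\max_{a:\,x_0\in\Omega_a}J(T_{p_1}\cdots T_{p_b}v_k)(\Phi_a(x_0))\le\sqrt e\,\|v_k\|_2 ,
$$

by Lemma 2(ii). To bound $\|v_k\|_2$, we prove by induction that

$$
\int_{\{r\le t\}}v_i^2\,d\mu\le A_it^{c_i}\qquad(0<t\le1),\tag{10}
$$

where $c_i=1+i\gamma$, $A_0=1$ and $A_{i+1}=A_i(\lambda c_i)^{1/\lambda}/c_{i+1}$.

The case $i=0$ holds because $r$ is uniform. Assume (10) for $i$. On $\{r\le t\}$ we have $v_{i+1}\le T_2(v_i\mathbf 1_{\{r\le t\}})$, so Lemma 2(i) gives

$$
I(t):=\int_{\{r\le t\}}v_{i+1}^{2\lambda}\,d\mu\le A_i^\lambda t^{\lambda c_i}.
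$$

Let $\beta=\gamma(\lambda c_i-1)>0$. Then $\lambda c_i-\beta=c_{i+1}$ and $\beta/\eta=c_{i+1}-1$. By Tonelli's theorem,

$$
\int_{\{r\le t\}}v_{i+1}^{2\lambda}r^{-\beta}d\mu=t^{-\beta}I(t)+\beta\int_0^ts^{-\beta-1}I(s)\,ds\le A_i^\lambda\,\lambda c_i\,\frac{t^{c_{i+1}}}{c_{i+1}}.
$$

Also $\int_{\{r\le t\}}r^{\beta/\eta}d\mu=t^{c_{i+1}}/c_{i+1}$. Almost everywhere,

$$
v_{i+1}^2=\big(v_{i+1}^{2\lambda}r^{-\beta}\big)^{1/\lambda}\big(r^{\beta/\eta}\big)^{\gamma},
$$

and $1/\lambda+\gamma=1$. Hölder's inequality now gives (10) for $i+1$.

The recursion can be written as $A_{i+1}c_{i+1}=A_ic_i\,\lambda^{1/\lambda}c_i^{-\gamma}$. We have $\lambda^{1/\lambda}\le e^\gamma$, $c_i\ge(i+1)\gamma$ and $k!\ge(k/e)^k$. Therefore

$$
\|v_k\|_2^2\le A_kc_k\le e^{\gamma k}(\gamma^kk!)^{-\gamma}\le\Big(\frac{e^2}{\gamma k}\Big)^{\gamma k}.\qquad∎
$$

## IV. Safety Verification from One Run

### A. Verification of a State

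For $\delta\in(0,1)$, define the thresholds

$$
s_k=\eta k\big(\log(\gamma k)-3\big)-\lambda\Lambda,\qquad \Lambda=1+2\log\frac2{\gamma\delta}.
$$

> **Algorithm 1: VerifyState$(x_0,\delta)$**
>
> 1. Start a run at $x_0$.
> 2. If the run stops, return *inconclusive*.
> 3. As soon as it has survived $b+k+1$ steps with $W_k\le s_k$, for some $k\ge1$, *accept* $x_0$.

**Theorem 1 (Safety from One Run).** *Consider any system (2), together with a steering routine, a nominal library, and a dither satisfying (4) and (6). There is a safely $\tau$-recurrent Borel set $G$, possibly empty, such that the following hold for every $x_0\in\Omega$ and every selection rule.*

*(i) Suppose $x_0\notin G$, as is the case whenever $x_0$ is unsafe. Then for all $k\ge1$ and $s\in\mathbb R$,*

$$
\mathbb P\big(\text{the run survives } b+k+1\text{ steps and }W_k\le s\big)\le\sqrt e\,e^{s/(2\lambda)}\Big(\frac{e^2}{\gamma k}\Big)^{\gamma k/2}.\tag{11}
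$$

*Algorithm 1 accepts such a state with probability at most $\delta$.*

*(ii) For $\kappa\ge0$, let $k(\kappa)=\lceil(e^{4+\kappa/\eta}+\Lambda)/\gamma\rceil$ and $N(\kappa)=b+k(\kappa)+1$. A run that survives $N(\kappa)$ steps with all costs at most $\kappa$ is accepted by then.*

*(iii) Suppose that the run almost surely survives forever, and that*

$$
\mathbb E\sum_{j=1}^N\max\{\sigma_j,0\}\le\kappa N\quad\text{for all }N\ge1.\tag{12}
$$

*Then, with probability at least $2/3$, it is accepted within $2\max\{b,k(6\kappa)\}+1$ steps.*

For the uniform dither, $N(\kappa)$ satisfies the bound (1).

*Proof.* **The set $G$.** For $\theta\in(0,1]$, let $G_0^\theta=\Omega$ and

$$
G_{i+1}^\theta=\Big\{x:\max_{a:\,x\in\Omega_a}J\big(\Phi_a(x),\mathcal E_x\cap G_i^\theta\big)\ge\theta\Big\}.
$$

These sets are Borel and decrease with $i$. Put $G^\theta=\bigcap_iG_i^\theta$. Since the library is finite, each $x\in G^\theta$ has one index $a$ that works for infinitely many $i$. By continuity of measure,

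$$
J(\Phi_a(x),\mathcal E_x\cap G^\theta)\ge\theta.\tag{13}
$$

In particular $\mathcal E_x\cap G^\theta$ is nonempty. The sets $G^\theta$ grow as $\theta$ decreases, so $G=\bigcup_\theta G^\theta$ is Borel and safely $\tau$-recurrent.

**(i) Error bound.** Fix $\theta$ and put $\ell(x)=\sup\{i:x\in G_i^\theta\}$. Since $x_0\notin G$, we have $\ell(x_0)<\infty$. If $\ell(x)=i<\infty$, then $x\notin G_{i+1}^\theta$. Hence, whichever $a$ is selected at $x$, the probability of surviving the step and landing in $\{\ell\ge i\}$ is less than $\theta$.

Let $N=b+k+1$. By a union bound, outside an event of probability at most $N\theta$, a run that survives $N$ steps satisfies

$$
\ell(X_0)>\ell(X_1)>\dots>\ell(X_N).
$$

Order $\Omega$ by $\ell$, breaking ties by the first coordinate, and let $r(x)$ be the $\mu$-measure of the points preceding $x$. The remaining ties have measure zero, so $r$ is uniformly distributed. Moreover, $\ell(x)>\ell(y)$ implies $r(x)\ge r(y)$. The probability in (11) is thus at most

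$$
N\theta+\mathbb P(E_k\cap\{W_k\le s\}).
$$

By Markov's inequality and Lemma 3, the second term is bounded by the right side of (11), which does not depend on $\theta$. Letting $\theta\to0$ proves (11).

For $s=s_k$, the right side of (11) equals $\delta\,(\gamma/2)\,e^{-\gamma k/2}$. The sum of these terms over $k\ge1$ is at most $\delta$.

**(ii) Length of the run.** Let $k\ge k(\kappa)$ and $z=\gamma k$. Then $\log z-3\ge1+\kappa/\eta$ and $z\ge\Lambda+\kappa/\eta$. Therefore

$$
s_k=\lambda\big(z(\log z-3)-\Lambda\big)\ge\frac{\lambda\kappa}{\eta}(z+1)=\kappa\Big(k+\frac1\gamma\Big).\tag{14}
$$

If all costs are at most $\kappa$, then (7) gives $W_k\le\kappa(k+1/\gamma)\le s_k$.

**(iii) Mean cost.** Let $k=\max\{b,k(6\kappa)\}$. Then $W_k\le\sum_{j=1}^{2k}\max\{\sigma_j,0\}$. By (12) and Markov's inequality, $W_k\le6\kappa k$ with probability at least $2/3$. Now apply (14) with $6\kappa$ in place of $\kappa$. ∎

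Algorithm 1 never computes $G$, $\ell$ or $r$, and it does not need to know $\kappa$.

### B. Two Examples

*Incompressible drift.* Let $\dot x=f(x)+u$ on a torus, where $f$ is $C^1$ and divergence-free, $U=[-\bar u,\bar u]^n$, and $\mathcal X_u$ is open. The drift may be much stronger than the input. Use the uniform dither, with the free flow as the only nominal map and weight one. Then $\sigma=0$.

If $\bar x(t)$ is the free motion, the path $x(t)=\bar x(t)+t\xi/\tau$ reaches the waypoint with the input

$$
u(t)=\xi/\tau+f(\bar x(t))-f(x(t)).
$$

This input is admissible whenever $\rho(1/\tau+L)\le\bar u$, where $L$ is the Lipschitz constant of $f$ in the maximum norm. The routine checks the input directly, so $L$ need not be known.

Assume this inequality holds. Let $\varepsilon$ be the fraction of states whose free motion comes within $\rho$ of $\mathcal X_u$ during one step. From a uniformly drawn $x_0$, every waypoint is uniform if stopping is ignored. Algorithm 1 therefore accepts within $N(0)$ steps with probability at least $1-\varepsilon N(0)$. For fixed $\rho/D$ and $\delta$, $N(0)=O(\log n)$.

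*Damped and forced motion.* The choice of $\mu$ can absorb a volume contraction proportional to $n$. Let $\dot x=B(x)-cx+g+u$ on $\mathbb R^n$, where $c>0$, the vector $g$ is constant, and $B$ is smooth and divergence-free with $x\cdot B(x)=0$. Take

$$
\mu=\mathcal N(0,v^2I),\qquad J(y,\cdot)=\mathcal N\big(e^{-c\tau}y,(1-e^{-2c\tau})v^2I\big).
$$

Nelson's theorem [19] states that $\|Jf\|_p\le\|f\|_2$ for $p=1+e^{2c\tau}$. This gives (4) with $\eta=\min\{1,(e^{2c\tau}-1)/2\}$. For fixed $c\tau$, a Gaussian integral gives (6) with $H=O(n)$ if nominal points are restricted to Euclidean norm $O(v\sqrt n)$.

The nominal map $\Phi(x)=e^{c\tau}\phi(\tau,x,0)$ has unit Jacobian, and the waypoints are centered at the endpoint of the free motion. Its cost is

$$
\sigma(x)=\frac{|\Phi(x)|^2-|x|^2}{2v^2}=\frac1{v^2}\int_0^\tau e^{2ct}\,g\cdot\phi(t,x,0)\,dt .
$$

Only the work done by the forcing is charged, although the flow contracts volume by $e^{-nc\tau}$.

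## V. Safety Enforcement Using Runs

Theorem 1 certifies that a safe control exists. We now construct one. Call a library *$\kappa$-capped*, for $\kappa\ge0$, if its domains are disjoint and $\sigma\le\kappa$ on them. Any library with a Borel state-feedback selection rule can be capped by shrinking its domains. This amounts to stopping a run when its cost exceeds $\kappa$, so it is not an assumption on (2).

For a capped library, a run is a stopped Markov chain. Its kernel is $Q(x,A)=J(\Phi_a(x),\mathcal E_x\cap A)$ for $x\in\Omega_a$, and zero elsewhere. In this section $G$ refers to the capped library, and $C=e^{1+\kappa/\eta}$.

### A. Control from a Verified State

Let $B_k=\sqrt C\,(eC/(\gamma k))^{\gamma k/2}$, and let $k_i$ be the least $k\ge1$ with $B_k\le\delta/(i(i+1))$. Then $k_i=O((C+\log(i/\delta))/\eta)$. Since $B_k$ decays faster than any exponential, also $k_i=o(\log i)$.

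> **Algorithm 2: Shoot$(x_0,\delta)$**
>
> For $i=1,2,\dots$:
> 1. Simulate a new run of $b+k_i+2$ steps from the current state.
> 2. If it survives, apply the control of its first step to the system.

**Theorem 2 (Feasibility Without a Terminal Set).** *In the setting of Theorem 1, let the library be $\kappa$-capped and let $x_0\in G$. With probability at least $1-\delta$, Algorithm 2 finds each successive control after finitely many attempts. These controls keep the system out of $\mathcal X_u$ for all time.*

*Proof.* Apply (11) with $s=\kappa(k+1/\gamma)$. It shows that a run from outside $G$ survives $b+k+1$ steps with probability at most $B_k$. Thus the probability that attempt $i$ survives with $X_1\notin G$ is at most $\delta/(i(i+1))$. Summing over $i$, with probability at least $1-\delta$ all applied waypoints lie in $G$.

At a state in $G^\theta$, (13) shows that attempt $i$ survives with probability at least $\theta^{b+k_i+2}$. This exceeds $1/i$ for large $i$. The attempts from that state are independent, so almost surely one of them survives. ∎

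### B. Verification of a Set

Theorem 2 does not bound the number of attempts. A bound is available when there is a candidate recurrent set, as in [3]. Let $S\subseteq\Omega$ be Borel with $\mu(S)>0$. Call a run of $b+1$ steps *successful* if it survives and ends in $S$. Let $q(x)=Q^{b+1}(x,S)$ be the probability of success from $x$, and let $T=(b+1)\tau$.

**Theorem 3 (From Sampled to Exact Recurrence).** *In the setting of Theorem 1, let the library be $\kappa$-capped and let $0<\varepsilon\le1/(64C)$. Make $\lceil\varepsilon^{-1}\log(1/\delta)\rceil$ independent runs with initial law $\mu(\cdot\mid S)$. Except on an event of probability at most $\delta$, if all are successful then the following hold.*

*(i) The set $\{q\ge1/2\}$ is safely $T$-recurrent and contains all but a $2\varepsilon$ fraction of $S$, measured by $\mu$.*

*(ii) The Borel function $h=q-1/2$ satisfies (3) with $c=1/8$ and $\alpha=(\log2)/T$.*

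*(iii) From every state with $q\ge1/2$, a randomized controller keeps the system safe forever with probability at least $1-\delta$. At each such state it examines at most eight candidates on average. The $i$-th candidate overall takes $O(\log(2i/\delta))$ runs of $b+1$ steps.*

*Proof.* If the mean of $1-q$ over $S$ exceeds $\varepsilon$, all runs succeed with probability at most $\delta$. Assume therefore that this mean is at most $\varepsilon$. By Markov's inequality, $\mu(S\cap\{q<1/2\})\le2\varepsilon\mu(S)$, and the set $A=S\cap\{q<3/4\}$ has $\mu(A)\le1/(16C)$.

Capping gives $Qf\le e^{\kappa/(\lambda p)}T_pf$. Hence Lemma 2(ii) and (7) give

$$
Q^{b+1}f(x)\le\sqrt C\,\|f\|_2\quad\text{for every }x.
$$

In particular $Q^{b+1}(x,A)\le1/4$, so

$$
Q^{b+1}\big(x,S\cap\{q\ge3/4\}\big)\ge q(x)-1/4\quad\text{for every }x.\tag{15}
$$

If $q(x)\ge3/8$, the right side is positive. A safe control then reaches $\{h\ge1/4\}$ at time $T$. This proves (i). It also proves (ii), because $h\le1/2$.

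For (iii), a candidate is a run from the current state. If candidate $i$ is successful, make $\lceil32\log(i(i+1)/\delta)\rceil$ further runs from its endpoint. Apply the candidate if at least $5/8$ of these are successful. By Hoeffding's inequality, an endpoint with $q<1/2$ is approved, or one with $q\ge3/4$ is refused, with probability at most $\delta/(i(i+1))\le1/2$. Thus, with probability at least $1-\delta$, every applied endpoint has $q\ge1/2$. From such a state, (15) shows that each candidate is applied with probability at least $1/8$. ∎

## VI. Lower Bounds

We now consider arbitrary randomized verifiers. A *query* simulates the system for at most one period, from any state and time and with any control. It returns the trajectory, all derivatives of $F$ along it, and the times at which it lies in $\mathcal X_u$. The verifier knows the family from which the instance is taken.

### A. A Family of Systems

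Let $\tau=1$, $\Omega=(\mathbb R/24\mathbb Z)^n$, $x_0=0$ and $U=[-\rho,\rho]^n$, where $0<\rho\le1/8$. Write $x=(x^1,x^2,x^3)$, with $x^1$ and $x^2$ of dimension $d\le n/2$. Let $Z=(4\mathbb Z/24\mathbb Z)^d$, so that $|Z|=6^d$. Each $d$-dimensional point $z$ is the sum of a *cell* $[z]\in Z$ and *offsets* in $[-2,2)$.

An instance is given by two tables $g_1,g_2:Z\to Z$, whose values are represented in $\{0,4,\dots,20\}^d$. Each table entry may also be *flagged*.

Fix a width $\varepsilon_0\in(0,1/2]$. A point is *on a wall* if one of its offsets exceeds $2-\varepsilon_0$ in modulus. Let $\omega$ be a smooth product cutoff that equals $1$ off the walls and vanishes near the cell boundaries. Let $\chi_i(t)\ge0$ be a smooth periodic pulse of integral one, supported inside the $i$-th quarter of the period. The dynamics in the four quarters are as follows, with all other coordinates at rest.

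1. $\dot x^1=\chi_1\,\omega(x^2)\,g_1([x^2])$. The state is in $\mathcal X_u$ if $x^2$ is on a wall or this entry is flagged.
2. $\dot x^2=\chi_2\,\omega(x^1)\,g_2([x^1])$. The state is in $\mathcal X_u$ if $x^1$ is on a wall or this entry is flagged.
3. Each offset $y$ of $x^1$ and $x^2$ moves to $\psi(y)$ along a smooth isotopy. Here $\psi$ is a fixed increasing diffeomorphism of $[-2,2]$ that is the identity near the endpoints.
4. $\dot x=\chi_4\,u$.

The unsafe region is empty in the last two quarters. A query depends on at most three table entries, and we let the verifier read these entries outright.

Algorithm 1 is run with the uniform dither, so $\eta=(\rho/24)^2$. Its only nominal map is the zero-input period map $\Phi$, and it steers to $\Phi(x)+\xi$ with $u\equiv\xi$. Each step takes at most two queries. Off the walls, the first two quarters preserve volume and offsets. The cost is therefore $-\sum\log\psi'(y)$, summed over the $2d$ offsets.

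### B. The Exponent Is Optimal

**Lemma 4.** *The map $\psi$ can be chosen so that $|\psi|\le1-\rho$ and $\psi'\le1$ on $[-1,1]$, and so that the following holds. If $y_0=0$ and $y_{j+1}=\psi(y_j)+\xi_j$, with independent $\xi_j$ uniform on $[-\rho,\rho]$, then*

$$
\mathbb E\sum_{j=1}^N-\log\psi'(y_j)\le6720\rho^2N\quad\text{for all }N\ge1.
$$

*Proof.* See Appendix B. ∎

**Theorem 4 (Necessity of the Exponential).** *There is an absolute constant $c_0$ with the following property. Let $1\le d\le n/2$ be an integer and let $\kappa=c_0d\eta$. There is a family of the smooth periodic instances above in which one member satisfies the hypotheses of Theorem 1(iii), and $x_0$ is unsafe in all the others. Any verifier that accepts the former with probability at least $2/3$, and each of the latter with probability at most $1/3$, needs at least*

$$
\tfrac19\,6^{\kappa/(c_0\eta)}
$$

*queries in the worst case.*

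*Proof.* Take $\varepsilon_0=1/2$ and $\psi$ from Lemma 4. Enumerate $Z$ cyclically as $z_0=0,z_1,\dots$, and set

$$
g_1(z_j)=g_2(z_{j+1})=z_{j+1}-z_j .
$$

Under every control, the offsets of $x^1$ and $x^2$ lie in $[-1,1]$ at the start of each period. Their cells at time $j$ are therefore $(z_j,z_j)$. So every trajectory from $x_0$ uses every entry of $g_1$, and flagging any one of them makes $x_0$ unsafe.

Without flags, the run survives forever. By Lemma 4 it satisfies (12) with mean cost $13440\,d\rho^2\le c_0d\eta$, where $c_0=8\cdot10^6$.

Suppose a verifier makes at most $M$ queries. On the unflagged instance, some entry of $g_1$ is read with probability at most $3M/6^d$. Flagging that entry changes the acceptance probability by at most this amount. Hence $3M/6^d\ge1/3$. ∎

### C. A Chance of Error Is Necessary

**Theorem 5 (Separation from Error-Free Verification).** *Fix $\rho\le1/8$ and $\delta$. For each $n\ge2$ there is a finite family of the smooth periodic instances above, divergence-free and with Lipschitz constants polynomial in $n$, and a distribution on its safe members, with the following properties.*

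*(i) Algorithm 1 accepts each instance in the support within $O(\log n)$ steps with probability at least $0.9$.*

*(ii) A verifier that never accepts an unsafe member of the family, and makes at most $M$ queries, accepts the random instance with probability at most $27M^3\,2^{-\lfloor n/2\rfloor}$.*

*Proof.* Take $d=\lfloor n/2\rfloor$ and $\varepsilon_0=\rho/(10nN(0))$, and let the state rest in the third quarter. The family consists of all choices of tables and flags. Its vector fields are divergence-free, with Lipschitz constant $O(n/\varepsilon_0)$ in the maximum norm. The random instance has independent uniform entries and no flags. It is safe because $u=0$ keeps all offsets at zero at the start of each quarter.

(i) All costs vanish, and the run stops only after a waypoint falls on a wall. Each coordinate of each waypoint does so with probability at most $\varepsilon_0/\rho$. The run thus survives $N(0)=O(\log n)$ steps with probability at least $0.9$, and Theorem 1(ii) applies.

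(ii) The family is finite, so for almost every random seed the verifier accepts no unsafe member. Fix such a seed, and suppose the verifier accepts. Flag every entry it did not read. It still accepts, so the modified instance has a safe trajectory from $x_0$. That trajectory uses only entries that were read.

Let $z_0,z_1,\dots$ be the cells it looks up, alternately in $g_1$ and $g_2$, and let $t_j$ be the table value at $z_j$. The trajectory avoids the walls during look-ups, and the input moves each coordinate by at most $\rho$ per period. Hence

$$
t_j\in z_{j+1}-z_{j-1}+\{-4,0,4\}^d\qquad(j\ge1).
$$

Among the entries used infinitely often, consider the one that the verifier read last. At any sufficiently late use of it, the two neighboring entries are also used infinitely often. They belong to the other table, so they were read earlier.

Thus some entry, when first read, had a value in $z-z'+\{-4,0,4\}^d$, where $z$ and $z'$ index previously read entries. At most $3M$ entries are read, and each new value is uniform on $Z$ given the past. The probability of this event is at most

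$$
3M\cdot(3M)^2\,\frac{3^d}{6^d}=27M^3\,2^{-d}.\qquad∎
$$

## VII. Conclusion and Discussion

When a simulated system can be steered exactly through random waypoints, one run can certify safety for all time, with a prescribed error probability and no global bound on the dynamics. For the uniform dither, the required length is exponential in the ratio of cost to dither gain and, beyond that ratio, only logarithmic in the dimension. In the black-box model for periodic systems, neither this exponential nor the chance of error can be removed.

The method has limits. It verifies a given nominal strategy and does not find one. It treats deterministic dynamics, and approximate steering would certify only trajectories with jumps of the same tolerance. When $\kappa/\eta$ is much larger than $n$, a cover can be cheaper. The constants in the upper and lower exponents are far apart. Since the error bound holds for every choice of $\mu$, dither and library satisfying Section III-A, these can be tuned beforehand to reduce the cost. How to do so systematically remains open.

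## References

[1] I. M. Mitchell, A. M. Bayen, and C. J. Tomlin, "A time-dependent Hamilton–Jacobi formulation of reachable sets for continuous dynamic games," *IEEE Trans. Autom. Control*, vol. 50, no. 7, 2005.

[2] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, "Control barrier functions: Theory and applications," in *Proc. Eur. Control Conf.*, 2019.

[3] J. Liu and E. Mallada, "Recurrent control barrier functions: A path towards nonparametric safety verification," in *Proc. IEEE Conf. Decis. Control*, 2025. arXiv:2510.02127.

[4] Y. Shen, H. Sibai, and E. Mallada, "Generalized barrier functions: Integral conditions and recurrent relaxations," in *Proc. Allerton Conf.*, 2024.

[5] R. Siegelmann, F. Paganini, and E. Mallada, "Stability analysis and data-driven verification via recurrent Lyapunov functions," arXiv:2608.26447, 2026.

[6] Z. Wang and R. M. Jungers, "Data-driven computation of invariant sets of discrete time-invariant black-box systems," arXiv:1907.12075, 2019.

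[7] A. Lin and S. Bansal, "Verification of neural reachable tubes via scenario optimization and conformal prediction," arXiv:2312.08604, 2023.

[8] Y. Song, H. Jang, and H. Oh, "Reachability-based approximation of control invariant sets with migrating samples for control barrier function synthesis," arXiv:2612.38757, 2026.

[9] B. Samari, A. Abate, A. Girard, M. Zamani, A. Nejati, and A. Lavaei, "Data-driven formal methods for complex dynamical systems: A survey," arXiv:2607.27908, 2026.

[10] F. Galarza-Jimenez, M. Zamani, and S. Jafarpour, "Trajectory-based safety of monotone systems: Verification and control synthesis," arXiv:2605.16660, 2026.

[11] R. Grosu and S. A. Smolka, "Monte Carlo model checking," in *Proc. TACAS*, 2005.

[12] P. Daca, T. A. Henzinger, J. Křetínský, and T. Petrov, "Faster statistical model checking for unbounded temporal properties," *ACM Trans. Comput. Log.*, vol. 18, no. 2, 2017.

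[13] D. Aharonov, M. Ben-Or, R. Impagliazzo, and N. Nisan, "Limitations of noisy reversible computation," arXiv:quant-ph/9611028, 1996.

[14] M. Braverman, J. Schneider, and C. Rojas, "Space-bounded Church–Turing thesis and computational tractability of closed systems," *Phys. Rev. Lett.*, vol. 115, 098701, 2015.

[15] A. C. Barato and U. Seifert, "Cost and precision of Brownian clocks," *Phys. Rev. X*, vol. 6, 041053, 2016.

[16] P. Diaconis and L. Saloff-Coste, "Logarithmic Sobolev inequalities for finite Markov chains," *Ann. Appl. Probab.*, vol. 6, no. 3, 1996.

[17] M. Christ and A. Kiselev, "WKB asymptotic behavior of almost all generalized eigenfunctions for one-dimensional Schrödinger operators with slowly decaying potentials," *J. Funct. Anal.*, vol. 179, 2001.

[18] H. Sibai and E. Mallada, "Recurrence of nonlinear control systems: Entropy and bit rates," in *Proc. HSCC*, 2024.

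[19] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, vol. 12, 1973.

[20] W. Beckner, "Sharp Sobolev inequalities on the sphere and the Moser–Trudinger inequality," *Ann. of Math.*, vol. 138, 1993.

## Appendix

### A. Proof of Lemma 1

We use the sharp Sobolev inequality on the circle of length $2\pi$ with normalized measure [20]. It states that, for $2\le p<\infty$ and every $g$ with a square-integrable derivative,

$$
\|g\|_p^2\le\|g\|_2^2+(p-2)\|g'\|_2^2.\tag{16}
$$

We also need

$$
(1+y^2/3)\sin^2y\le y^2\qquad(y\in\mathbb R).\tag{17}
$$

This is immediate for $y^2\ge3/2$. For $y^2\le3/2$, the alternating series gives $\sin^2y\le y^2(1-y^2/3+2y^4/45)$. The left side of (17) is then at most $y^2(1-y^4/15+2y^6/135)\le y^2$.

Averaging over an arc of half-width $\hat\rho$ multiplies the $k$-th Fourier coefficient by $\sin(k\hat\rho)/(k\hat\rho)$. By (16), (17) and Parseval's identity, this average has norm at most one from $L^2$ to $L^p$ for $p=2+\hat\rho^2/3$.

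For a torus of dimension one, rescaling gives $\hat\rho=2\pi\rho/D$. For an interval, extend functions evenly to a circle of length $2D$, which gives $\hat\rho=\pi\rho/D$. In both cases $p\ge2(1+\eta)$, so (4) holds for $n=1$.

In dimension $n$, write $J=J_1\otimes J'$ and $x=(x_1,x')$. The one-dimensional bound, Minkowski's integral inequality and induction give

$$
\|Jf\|_p\le\big\|\,\|J'f\|_{L^2(x_1)}\big\|_{L^p(x')}\le\big\|\,\|J'f\|_{L^p(x')}\big\|_{L^2(x_1)}\le\|f\|_2 .
$$

Finally, the density of $J(y,\cdot)$ with respect to $\mu$ is at most $(D/\rho)^n=e^H$ and integrates to one. Its $L^2$ norm is therefore at most $e^{H/2}$, and (6) follows from the Cauchy–Schwarz inequality. ∎

### B. Proof of Lemma 4

On $[-1,1]$, set

$$
\zeta(y)=(1+8\rho)^2-y^2,\qquad \Delta(y)=\frac{24\rho^2y}{\zeta(y)},\qquad\psi(y)=y-\Delta(y).
$$

Since $\rho\le1/8$, we have $\zeta\ge16\rho$ and $\zeta(1)\le24\rho$. It follows that

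$$
|\Delta|\le\tfrac32\rho,\qquad\Delta(1)\ge\rho,\qquad0\le\Delta'\le\frac{120\rho^2}{\zeta^2}\le\frac12 .
$$

Thus $\psi$ is odd and increasing, with

$$
|\psi(y)|\le\min\{|y|,1-\rho\},\qquad0\le-\log\psi'\le\frac{240\rho^2}{\zeta^2}.\tag{18}
$$

Extend $\psi$ to a smooth increasing diffeomorphism of $[-2,2]$ that is the identity near the endpoints.

Let $V=-\log\zeta$, so that $V'=2y/\zeta$ and $V''\le10/\zeta^2$. Let $y^+=\psi(y)+\xi$. Every $v$ between $y$ and $y^+$ satisfies $|v|\le\min\{1,|y|+\rho\}$. Hence $\zeta(v)\ge\zeta(y)-2\rho\ge\frac78\zeta(y)$. Also $\mathbb E(y^+-y)^2\le(\frac94+\frac13)\rho^2$. Taylor's theorem gives

$$
\mathbb EV(y^+)-V(y)\le\frac{(17-48y^2)\rho^2}{\zeta(y)^2}\le96\rho^2-\frac{7\rho^2}{\zeta(y)^2}.
$$

The last inequality is clear for $y^2\ge1/2$, and otherwise follows from $\zeta\ge1/2$.

The function $V$ is smallest at $y_0=0$. Summing over $j=0,\dots,N$ therefore gives

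$$
\sum_{j=0}^N\mathbb E\,\zeta(y_j)^{-2}\le14(N+1)\le28N .
$$

Together with (18), this proves the lemma. ∎
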